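# Saturation in boosting local quasi-likelihood estimators

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how much bias can be removed by iterating the boosting algorithm of Ueki and Fueda for local constant quasi-likelihood estimators. We consider a scalar covariate, a smooth concave quasi-likelihood, responses with exponential tails, the Gaussian kernel, bandwidths between $n^{-1+\tau}$ and $n^{-\tau}$, and any polynomial number of iterations. Up to factors $n^{o(1)}$, the results are as follows. (a) Over $\beta$-Hölder regression functions and design densities bounded away from zero and infinity, the algorithm attains the rate $n^{-s/(2s+1)}$, where $s=\min(\beta,r)$ and $r$ depends only on the link and variance functions. When $\beta>r$, no tuning does better. (b) The order $r$ is infinite if the quasi-likelihood is quadratic. Otherwise it is 3 for Anscombe's link and 2 for every other link. (c) In the Poisson and gamma models with log link, a finite limit exists even for the uniform design. (d) Freezing the weights in the updating term removes the limit.

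**Keywords** Anscombe's link · Bias reduction · Boosting · Generalized linear models · Local quasi-likelihood · Minimax rate · Saturation

## 1 Introduction

This paper concerns kernel regression for responses such as counts, proportions and lifetimes. Local polynomial quasi-likelihood estimators (Fan et al. 1995) can exploit any degree of smoothness, but they need a multi-dimensional maximization at each point. Ueki and Fueda (2010) proposed to boost the local constant fit instead. They showed that one iteration lowers the bias from $O(h^2)$ to $O(h^4)$ at interior points of a smooth design, where $h$ is the bandwidth. They left open the analysis of further iterations, the stopping rule and the choice of $h$. Behind these issues lies one question: can enough boosting make the local constant fit as good as a local polynomial fit of any degree?

Results for least squares suggest that it can. Bühlmann and Yu (2003) proved that $L_2$Boosting of smoothing splines is rate optimal for every higher order of smoothness. Park et al. (2009) proved that each boosting step for the Nadaraya–Watson estimator gains two orders of bias, at interior points and for a sufficiently smooth design density. That iteration is stable for positive definite kernels (Di Marzio and Taylor 2008) and diverges for the Epanechnikov kernel (Cornillon et al. 2008), so the Gaussian kernel is the natural choice for long runs. Penalized least squares with this kernel is nearly minimax without any smoothness of the design (Eberts and Steinwart 2013). For other losses, Wei et al. (2019) obtained optimal rates for gradient boosting in a fixed reproducing kernel Hilbert space. Their theory does not cover the present algorithm, whose updates solve a separate nonlinear equation at each point.

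We show that the answer depends on the link function $g$ and the variance function $V$, and that it is usually negative. We take a scalar covariate, the Gaussian kernel, bandwidths in a polynomial range and at most polynomially many iterations. Under the regularity conditions of Sect. 3, and up to factors $n^{o(1)}$, we prove the following.

(a) For every design density bounded away from zero and infinity, boosting reduces the error to $h^\beta+h^r+(nh)^{-1/2}$, uniformly up to the boundary. Here $\beta$ is the smoothness and $r\in\{2,3,\infty\}$ is determined explicitly by $g$ and $V$.

(b) The term $h^r$ cannot be removed. For one fixed discontinuous design and one infinitely smooth regression function, every choice of the bandwidth and the stopping time leaves an error of at least $n^{-r/(2r+1)}$. For log-linear Poisson and logistic regression this is $n^{-2/5}$, the rate of the local linear fit.

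(c) In the Poisson and gamma models with log link, the boundary imposes a finite limit on the order of the error even for the uniform design.

(d) An explicit modification of the algorithm attains the rate $n^{-\beta/(2\beta+1)}$ for every $\beta$, $g$ and $V$.

## 2 Boosted local constant quasi-likelihood estimators

### 2.1 The boosting algorithm

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X$ has density $f$ on $[0,1]$. Put $m(x)=E(Y|X=x)$ and $\eta=g(m)$. The quasi-likelihood satisfies $\partial Q(m,y)/\partial m=(y-m)/V(m)$. We write
$$
\mu=g^{-1},\qquad \psi=\mu'/V(\mu),\qquad \rho=\mu'\psi,\qquad q(t,y)=\frac{\partial}{\partial t}Q\{\mu(t),y\}=\{y-\mu(t)\}\psi(t).
$$
Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $K_h(z)=\phi(z/h)/h$. The algorithm of Ueki and Fueda (2010) is as follows.

**Algorithm 1** *Step* 1 (*initialization*) *Put*
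$$
\hat\eta_0(x)=g\left\{\frac{\sum_iK_h(X_i-x)Y_i}{\sum_iK_h(X_i-x)}\right\}.\tag{1}
$$
*Step* 2 (*iteration*) *For $b=0,1,\dots$, put $\hat\eta_{b+1}=\hat\eta_b+\delta_b$, where*
$$
\delta_b(x)=\operatorname*{argmax}_\delta\sum_{i=1}^nQ[\mu\{\hat\eta_b(X_i)+\delta\},Y_i]\,K_h(X_i-x).\tag{2}
$$

The maximum is over those $\delta$ for which all terms are defined. Note that (1) is the result of applying Step 2 to any constant function.

### 2.2 The order of a quasi-likelihood

The departure of the expected score from linearity is measured by
$$
N(u;t)=u+\frac{q\{t+u,\mu(t)\}}{\rho(t)}=c_2(t)u^2+c_3(t)u^3+\cdots,\tag{3}
$$
where $c_l(t)$ denotes the $l$th Taylor coefficient. Expanding $\{\mu(t+u)-\mu(t)\}\psi(t+u)$ gives
$$
c_2=-\frac12\left\{\log\frac{|\mu'|^3}{V(\mu)^2}\right\}',\qquad
c_3=-\frac{\mu'''}{6\mu'}-\frac{\mu''\psi'}{2\mu'\psi}-\frac{\psi''}{2\psi}.
$$
Thus $c_2\equiv0$ if and only if $g'\propto V^{-2/3}$. This is the link that Anscombe (1964) introduced to make likelihood functions nearly normal in shape; see also Hougaard (1982).

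For this link put $W=V^{1/3}$, so that $\mu'=CW(\mu)^2$ and $\psi=C/W(\mu)$ for a constant $C$. Then
$$
c_3=\frac1{12}\left\{\frac{\mu'''}{\mu'}-\frac32\Big(\frac{\mu''}{\mu'}\Big)^2\right\}=\frac{(\mu')^2\,W''(\mu)}{6W(\mu)}.\tag{4}
$$
If $W$ is affine, then $\psi'=-C^2W'$ and $(\mu\psi)'=C^2\{W(\mu)-\mu W'\}$ are constant. In that case $Q\{\mu(t),y\}$ is quadratic in $t$ and $N\equiv0$.

We define the *order* $r$ as the smallest $l$ with $c_l\not\equiv0$. By the preceding calculation there are exactly three cases:

- $r=2$ if $g'V^{2/3}$ is not constant;
- $r=3$ if $g'V^{2/3}$ is constant and $V^{1/3}$ is not affine;
- $r=\infty$ otherwise, that is, if $Q\{\mu(t),y\}$ is quadratic in $t$.

For the result at the boundary we also need the Taylor coefficients $\gamma_l(t)$, at zero, of the inverse of the Newton step
$$
u\mapsto-\frac{q\{t+u,\mu(t)\}}{\partial_uq\{t+u,\mu(t)\}}.\tag{5}
$$

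*Example 1* (Poisson and gamma models with log link) Here $r=2$. The maps (5) are $e^{-u}-1$ and $1-e^u$, so $\gamma_l=(-1)^l/l$ and $\gamma_l=-1/l$, respectively.

*Example 2* (Bernoulli model with logit link) Again $r=2$. With $p=\mu(t)$, the map (5) is $(1-p)(e^{-u}-1)-p(e^u-1)$. Hence $\gamma_l$ is a polynomial in $p$ that equals $(-1)^l/l$ at $p=0$, and it has only finitely many zeros.

*Example 3* (Anscombe's links) The links $m^{1/3}$ for the Poisson model, $m^{-1/3}$ for the gamma model and $\int_0^m\{p(1-p)\}^{-2/3}dp$ for the Bernoulli model have $r=3$.

*Example 4* (quadratic cases) The Gaussian model with identity link and the inverse Gaussian model with link $1/m$ have $r=\infty$.

### 2.3 Freezing the weights in the updating term

The following informal argument explains the results. In the Poisson model with log link, $\delta_j=-\log(1+G_j/D)$, where
$$
D(x)=\sum_iK_h(X_i-x)Y_i,\qquad G_j(x)=\sum_iK_h(X_i-x)\{e^{\hat\eta_j(X_i)}-Y_i\}.
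$$
Starting from a constant $\hat\eta_{-1}$, we obtain
$$
\hat\eta_b=\hat\eta_{-1}-\frac{\sum_{j<b}G_j}{D}+\frac{\sum_{j<b}G_j^2}{2D^2}-\cdots.\tag{6}
$$
The functions $D$ and $G_j$ are entire. Near a boundary point or a jump of $f$, the denominator $D$ has a complex zero at a distance of order $h$. The first steps therefore leave in (6) a term of size $h^2$ with a double pole. Later steps are small and hence nearly linear, so they contribute essentially only simple poles. They cannot cancel that term in polynomial time.

This suggests an update that is linear in the scores, with one denominator for the whole run.

**Algorithm 2** *Step* 1 (*initialization*) *With $\hat\eta_0$ from* (1), *put $\hat\rho_i=\rho\{\hat\eta_0(X_i)\}$ and*
$$
\bar\eta_0(x)=\frac{\sum_iK_h(X_i-x)\hat\rho_i\,\hat\eta_0(X_i)}{\sum_iK_h(X_i-x)\hat\rho_i}.
$$
*Step* 2 (*iteration*) *For $b=0,1,\dots$, put*
$$
\bar\eta_{b+1}(x)=\bar\eta_b(x)+\frac{\sum_iK_h(X_i-x)\,q\{\bar\eta_b(X_i),Y_i\}}{\sum_iK_h(X_i-x)\hat\rho_i}.\tag{7}
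$$

The update (7) is a weighted form of gradient boosting (Friedman 2001). It is explicit in every model, including logistic regression. Step 1 smooths $\hat\eta_0$ once more, because (1) already contains the unwanted term.

## 3 Limits of bias reduction

The conditions are listed in the Appendix. In brief, the quasi-likelihood is smooth and concave, $f$ is bounded away from zero and infinity, $Y$ is nondegenerate with exponential tails, and $\eta$ is $\beta$-Hölder for some $\beta>0$. The variance function need not be correctly specified.

Fix any $\tau\in(0,1/2)$ and $A\ge1$, and let
$$
\mathcal T_n=\{(h,b):\ n^{-1+\tau}\le h\le n^{-\tau},\ 0\le b\le n^A\}.
$$
In the theorems, $\varepsilon>0$ is arbitrary and $h^\infty=0$. Each conclusion holds with probability tending to one, simultaneously for all $(h,b)\in\mathcal T_n$. It therefore covers cross-validation and every other selection rule with values in $\mathcal T_n$.

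**Theorem 1** *Under the conditions in the Appendix, $\hat\eta_b$ is well defined and*
$$
\sup_{0\le x\le1}|\hat\eta_b(x)-\eta(x)|\le n^\varepsilon\left\{h^\beta+h^r+\frac h{\sqrt{b+1}}+\frac1{\sqrt{nh}}\right\}.\tag{8}
$$
*The probability tends to one uniformly over the distributions satisfying the conditions.*

**Theorem 2** *Let $r<\infty$ and $c_r(t_0)\ne0$. There are a two-valued density $f$, arbitrarily close to the uniform density, and a function $\eta\in C^\infty[0,1]$, arbitrarily close to the constant $t_0$ in any given Hölder norm, with the following property. Neither depends on $n$, and for every distribution with this $f$ and $\eta$ that satisfies the conditions,*
$$
\int_0^1|\hat\eta_b(x)-\eta(x)|\,dx\ge n^{-\varepsilon}\left\{h^r+\frac1{\sqrt{nh}}\right\}.\tag{9}
$$

These two theorems identify the rate of Algorithm 1 in every $L_p$ norm, $1\le p\le\infty$. Put $s=\min(\beta,r)$ and take $\tau$ small. By (8), the bandwidth $h=n^{-1/(2s+1)}$ and any $b$ between $n$ and $n^A$ give the rate
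$$
n^{-s/(2s+1)+o(1)}.
$$
If $\beta\le r$, this is the minimax exponent in the usual exponential families (Stone 1982). If $\beta>r$, then (9) shows that the exponent cannot be improved within $\mathcal T_n$, even by an oracle that knows $\eta$.

The design in Theorem 2 has infinitely many small jumps. Its proof shows that a single small jump suffices for the supremum norm. The next theorem needs no jump inside the support.

**Theorem 3** *There is an absolute integer $r_0\ge2$ with the following property. Suppose that the conditions hold, $f$ is Lipschitz on $[0,1]$, $\eta\in C^\infty[0,1]$, $\eta'(0)\ne0$, and $\gamma_l\{\eta(0)\}\ne0$ for $2\le l\le r_0$. Then, for $h\ge n^{-1/4}$,*
$$
\frac1h\int_0^h|\hat\eta_b(x)-\eta(x)|\,dx\ge n^{-\varepsilon}h^{r_0}.\tag{10}
$$
*If $\eta$ is also constant on some subinterval, then $\sup_x|\hat\eta_b(x)-\eta(x)|\ge n^{-r_0/(2r_0+1)-\varepsilon}$ for all $(h,b)\in\mathcal T_n$.*

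The condition on $\gamma_l$ always holds in Example 1. In Example 2 it holds for all but finitely many values of $\eta(0)$. In these models, Algorithm 1 therefore misses the minimax rate by a power of $n$ for the uniform design whenever $\beta>r_0$.

**Theorem 4** *Under the conditions in the Appendix, the estimator $\bar\eta_b$ of Algorithm 2 is well defined and*
$$
\sup_{0\le x\le1}|\bar\eta_b(x)-\eta(x)|\le n^\varepsilon\left\{h^\beta+\frac h{\sqrt{b+1}}+\frac1{\sqrt{nh}}\right\},
$$
*whatever the order $r$. The probability tends to one uniformly, as in Theorem 1.*

All proofs are in the Appendix.

## 4 Illustration

Table 1 evaluates the theorems at $\beta=4$, the smoothness assumed by Ueki and Fueda (2010). Their one-step expansion gives the exponent $4/9$ in every model, at interior points of a smooth design. Once smoothness of the design is dropped, the link decides the rate.

**Table 1** Worst-case exponent $e$ in the rate $n^{-e+o(1)}$ for $\beta=4$, with the best $(h,b)\in\mathcal T_n$

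| Model | Link | $r$ | Algorithm 1 | Algorithm 2 |
|---|---|---|---|---|
| Poisson, gamma | $\log m$ | 2 | 2/5 | 4/9 |
| Bernoulli | logit | 2 | 2/5 | 4/9 |
| Poisson | $m^{1/3}$ | 3 | 3/7 | 4/9 |
| Gamma | $m^{-1/3}$ | 3 | 3/7 | 4/9 |
| Gaussian | $m$ | $\infty$ | 4/9 | 4/9 |
| Inverse Gaussian | $1/m$ | $\infty$ | 4/9 | 4/9 |

The two Poisson rows concern the same data and the same smoothness of $m$, and they start from the same estimate of $m$. They differ only in the scale on which the corrections are added.

## 5 Concluding remarks

With the Gaussian kernel and polynomially many iterations, Algorithm 1 attains the minimax exponent for all $\beta$ and all designs considered here if and only if the quasi-likelihood is quadratic. Algorithm 2 always attains it. For both algorithms the stopping time hardly affects the rate, since every $b$ between $n$ and $n^A$ serves with the same bandwidth.

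Some questions remain. First, $r_0$ is obtained by compactness. We expect the exact order at the boundary to be $r$, but we have not proved this. Second, our results concern exponents, and the factors $n^{o(1)}$ may matter at practical sample sizes. Third, the lower bounds use the fact that the Gaussian kernel is entire. We make no claim about other kernels, several covariates or superpolynomially many iterations.

## Appendix: Proofs of Theorems 1–4

**Preliminary** The conditions are the following, with a fixed constant $C_0$.

(i) The link $g$ is a $C^\infty$ diffeomorphism from an open interval onto an open interval $\mathcal J$. The function $V$ is positive and $C^\infty$. For each $y$ in the range of $Y$, $Q\{\mu(t),y\}$ is concave in $t\in\mathcal J$.

(ii) $C_0^{-1}\le f\le C_0$ on $[0,1]$.

(iii) $E\{\exp(|Y|/C_0)\,|\,X\}\le C_0$ and $\mathrm{var}(Y|X)\ge C_0^{-1}$.

(iv) The function $\eta$ takes values in a fixed compact interval $\mathcal J_0\subset\mathcal J$. Its derivatives up to order $\lceil\beta\rceil-1$ are bounded by $C_0$, and the last of them is Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $C_0$.

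Fix $0<\kappa<\min\{\varepsilon/3,\ 1/40,\ \tau\min(\beta,1)/10\}$ and put
$$
\nu=n^\kappa(nh)^{-1/2},\qquad\theta=h^{\min(\beta,1)}+\nu,\qquad L=(\log n)^4.
$$
Then $\theta\le2n^{-4\kappa}$. The letters $c,C$ denote positive constants, and $\Lambda$ denotes a deterministic factor $n^{o(1)}$. They may change from line to line but do not depend on $(h,b)$.

The exponent $B$ in remainders $O(n^{-B})$ can be made as large as we wish by choosing the integer $p$ in the proof of Lemma 1 large. These remainders therefore absorb fixed powers of $n$, in particular sums over the iterations. Throughout, $n$ is sufficiently large.

We measure the covariate in units of $h$ and keep the same symbols for the rescaled functions. Thus the design points are $x_i=X_i/h$, in $\Omega=[0,1/h]$. Put $\mathcal Kv(z)=\int_\Omega\phi(z-y)v(y)\,dy$. This function is entire, and
$$
|\mathcal Kv(z)|\le e^{(\operatorname{Im}z)^2/2}\min(\|v\|_\infty,\|v\|_2).\tag{11}
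$$

**Removing the noise** We first replace the sample by a noiseless problem with slightly perturbed $f$ and $m$. Fix a compact interval $\mathcal J_1\subset\mathcal J$ whose interior contains $\mathcal J_0$. Call $t:\Omega\to\mathcal J_1$ *tame* if $\|t^{(l)}\|_\infty\le C_ln^A$ for every $l\ge1$, with constants independent of $n$.

**Lemma 1** *With probability tending to one, the following holds for all $h\in[n^{-1+\tau},n^{-\tau}]$. For every unit interval $U$, $(nh)^{-1}\sum_{x_i\in U}(1+|Y_i|)\le C$. Moreover, there are $\tilde f,\tilde m$ with $|\tilde f-f|+|\tilde m-m|\le\nu$ such that*
$$
\frac1{nh}\sum_i\phi(x-x_i)\chi\{t(x_i)\}Y_i^k=\mathcal K\{\tilde f\tilde m^k\chi(t)\}(x)+O(n^{-B}),\qquad k=0,1,\tag{12}
$$
*uniformly in $x\in\Omega$ and tame $t$, for each fixed smooth $\chi$. The same holds when the sum and the integral are restricted to the image of a fixed dyadic subinterval of $[0,1]$.*

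*Proof* In the original units, partition $[0,1]$ into dyadic cells of length $\lambda\in(hn^{-\kappa}/2,hn^{-\kappa}]$. On a cell $E$, let $P_1,\dots,P_p$ be a basis of the polynomials of degree less than $p$ that is orthonormal for $f\,dx/\lambda$. By (ii), these polynomials are bounded by a constant on $E$. Define $\tilde f$ and $\tilde m$ on $E$ by
$$
\tilde f\tilde m^k=fm^k+f\sum_{l=1}^p\frac{P_l}\lambda\left\{\frac1n\sum_{X_i\in E}P_l(X_i)Y_i^k-\int_EP_l\,fm^k\right\},\qquad k=0,1.
$$
Then $\int_EP\tilde f\tilde m^k=n^{-1}\sum_{X_i\in E}P(X_i)Y_i^k$ for every polynomial $P$ of degree less than $p$.

Only $O(n)$ cells occur as $h$ varies, and $n\lambda\ge n^{\tau/2}$. By Bernstein's inequality and (iii), all the braces are $O\{(\lambda\log n/n)^{1/2}\}$ with probability tending to one. Likewise, $n^{-1}\sum_{X_i\in E}(1+|Y_i|)\le C\lambda$ for all cells. Since $\{\log n/(n\lambda)\}^{1/2}=o(\nu)$, the first two bounds follow.

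Now return to the rescaled units. Apply the Landau–Kolmogorov inequality on unit intervals, interpolating between $t$ and a derivative of order exceeding $\max(p,2A/\kappa)$. It gives $\|t^{(l)}\|_\infty\le Cn^{\kappa l/2}$ for $l\le p$. Hence the $p$th derivative of $y\mapsto\phi(x-y)\chi\{t(y)\}$ is at most $Cn^{\kappa p/2}e^{-(x-y)^2/4}$ in modulus. The cells have length at most $n^{-\kappa}$. Taylor expansion on each cell proves (12) with remainder $O(n^{-\kappa p/2})$. $\square$

From now on we work on the event of Lemma 1. Put $\tilde\eta=g(\tilde m)$ and $\zeta=\tilde\eta-\eta$, so that $\|\zeta\|_\infty\le C\nu$.

**The linear smoother** The next lemma is a standard form of propagation of smallness.

**Lemma 2** *Let $U$ be a real unit interval with midpoint $x_0$. Let $F$ be entire, with $|F(z)|\le n^C$ for $|z-x_0|\le(\log n)^{1/2}$. Then, for fixed $M\ge1$,*
$$
\sup_{|z-x_0|\le M}|F(z)|\le\Lambda\int_U|F|+O(n^{-B}).
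$$

*Proof* Let $P$ be the Taylor polynomial of $F$ at $x_0$ of degree $k=\lceil4(B+C+1)\log n/\log\log n\rceil$. Cauchy's estimates give
$$
|F-P|\le2n^C(M/\sqrt{\log n})^{k}=O(n^{-B-1})\quad\text{on }|z-x_0|\le M.
$$
Expanding $P$ in the Legendre polynomials of $U$ gives $|P(z)|\le(k+1)^2(4M+1)^k\int_U|P|$ on that disc. The factor is $n^{o(1)}$. $\square$

For a weight $w$ with $c\le w\le C$ on $\Omega$, define
$$
D=\mathcal Kw,\qquad Sv=\mathcal K(wv)/D,\qquad R=I-S,\qquad\langle u,v\rangle=\int_\Omega uv\,wD,
$$
and let $\|\cdot\|$ be the corresponding norm. We have $c\le D\le C$ on $\Omega$. The operator $S$ is Markov and self-adjoint, and
$$
\langle v,Sv\rangle=\frac1{2\pi}\int|\widehat{wv}(\xi)|^2e^{-\xi^2/2}d\xi.\tag{13}
$$
Hence $0\le S\le I$ and $\|SR^k\|\le1/(k+1)$.

**Lemma 3** *For $0\le k\le2n^A$, $x\in\Omega$ and bounded $v$,*
$$
|R^kv(x)|+(k+1)|SR^kv(x)|\le\Lambda\sup_{|y-x|\le L}|v(y)|+O(n^{-B})\|v\|_\infty.\tag{14}
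$$
*For $1\le k\le 2n^A$,*
$$
\|R^k\tilde\eta\|_\infty\le\Lambda(h^\beta+\nu+hk^{-1/2}).\tag{15}
$$

*Proof* We use exponential weights, in the manner of Combes and Thomas (1973) and Davies (1987). Multiplication by $(wD)^{1/2}$ transforms $S$ into the operator $H^*H$ on $L_2(\Omega)$. Here $H=\mathcal K^{1/2}(w/D)^{1/2}$, $\mathcal K^{1/2}$ is the Fourier multiplier $e^{-\xi^2/4}$, and $\|H\|\le1$.

Let $\lambda=\pm(\log n)^{-2}$. The operator $e^{\lambda x}\mathcal Ke^{-\lambda x}$ has multiplier $e^{-\xi^2/2}e^{\lambda^2/2-i\lambda\xi}$. Splitting at $|\xi|=\log n$ gives
$$
e^{\lambda x}H^*He^{-\lambda x}=H^*(I+E_1)H+E_2,\qquad\|E_1\|\le\tfrac15,\qquad\|E_2\|\le Ce^{-(\log n)^2/2}.
$$
For every $u$,
$$
\|u-H^*(I+E_1)Hu\|_2^2\le\|u\|_2^2-\left(\tfrac85-\tfrac{36}{25}\right)\|Hu\|_2^2\le\|u\|_2^2.
$$
It follows that $\|e^{\lambda x}R^ke^{-\lambda x}\|\le2$ for $k\le3n^A$.

Let $U\subset\Omega$ be a unit interval containing $x$. Write $v=v'+v''$, where $v'$ is the restriction of $v$ to $[x-L,x+L]$. Then
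$$
\|SR^kv'\|\le CL^{1/2}\|v'\|_\infty/(k+1).
$$
For $v''$, use $SR^k=R^k-R^{k+1}$ and apply the weighted bound separately to the parts of $v''$ on the left and on the right of $x$. This gives
$$
\|SR^kv''\|_{L_2(U)}\le Ch^{-1/2}e^{-(L-1)/(\log n)^2}\|v\|_\infty.
$$
By (11), Lemma 2 applies to $DSR^kv'=\mathcal K(wR^kv')$ and to $DSR^kv''$, after normalization by $\|v'\|_\infty$ and $\|v\|_\infty$. This bounds the second term in (14). The bound for the first term follows from $R^k=I-\sum_{j<k}SR^j$.

For (15), fix $x$. Let $\eta(x)+P$ be the Taylor polynomial of $\eta$ at $x$ of degree $\lceil\beta\rceil-1$. The coefficients of $P$ in powers of $y-x$ are $O(h)$. Put
$$
F=P\cdot\mathcal K(w1_{[x-2L,x+2L]}),\qquad u=F/D.
$$
Then $u$ is bounded, and $\tilde\eta-\eta(x)-u=O(\Lambda h^\beta+\nu)$ within distance $L$ of $x$. Since $R$ annihilates constants, (14) reduces the problem to bounding $R^ku(x)$.

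The Fourier transform of $F$ satisfies $|\hat F(\xi)|\le\Lambda h(1+|\xi|)^\beta e^{-\xi^2/2}$. By (13) and the Cauchy–Schwarz inequality,
$$
|\langle u,v\rangle|=\left|\int_\Omega Fwv\right|\le\Lambda h\langle v,Sv\rangle^{1/2}\quad\text{for all }v.
$$
Take $v=R^{2k}u$. Then $\langle u,v\rangle=\|R^ku\|^2$ and $\langle v,Sv\rangle\le\|R^ku\|^2/(2k+1)$, so $\|R^ku\|\le\Lambda hk^{-1/2}$. Finally, apply Lemma 2 to $DR^ku=F-\mathcal K(w\sum_{j<k}R^ju)$. $\square$

**The nonlinear iteration** Except in the proof of Theorem 4, we take $w=\tilde f\rho(\tilde\eta)$. For a function $e$, write $N(e)$ for $y\mapsto N\{e(y);\tilde\eta(y)\}$. By the definition of $r$, we have $|\partial_uN(u;t)|\le C|u|^{r-1}$ for $t,t+u\in\mathcal J_1$. When $r=\infty$, $N$ vanishes, and we read the powers with exponent $r$ or $r-1$ as zero. Put
$$
e_j=\hat\eta_j-\tilde\eta,\qquad v_j=e_j-N(e_j).
$$

For a current fit $t$, let $\mathcal E_t(x,\delta)=(nh)^{-1}\sum_i\phi(x-x_i)q\{t(x_i)+\delta,Y_i\}$. Suppose that $t$ and $t+\delta$ are tame, and put $e=t-\tilde\eta$ and $v=e-N(e)$. Then (3) and (12) give
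$$
\mathcal E_t(x,\delta)=-D(x)\big[\delta+Sv(x)-S\{N(e+\delta)-N(e)\}(x)\big]+O(n^{-B}).\tag{16}
$$
By (12) again, this relation also holds after differentiation in $\delta$.

**Lemma 4** *For $j\le n^A$, the iterates are well defined and*
$$
\|e_j\|_\infty\le\Lambda\theta,\qquad\|\delta_j\|_\infty+\|Sv_j\|_\infty\le\frac{\Lambda\theta}{j+1},\qquad v_0=-R\tilde\eta+O(\theta^r).\tag{17}
$$
*Moreover, pointwise on $\Omega$,*
$$
v_j=R^jv_0+\sum_{i<j}R^{j-1-i}\omega_i,\qquad|\omega_i|\le\Lambda\theta^{r-1}|Sv_i|+O(n^{-B}).\tag{18}
$$

*Proof* By (12), $\mu(\hat\eta_0)=\mathcal K(\tilde f\tilde m)/\mathcal K\tilde f+O(n^{-B})$. Hence $|\hat\eta_0(x)-\tilde\eta(y)|\le C\theta(1+|x-y|)$. By (1) and the first bound in Lemma 1, every derivative of $\hat\eta_0$ is bounded. Apply (16) with $t$ equal to the constant $\hat\eta_0(x)$ and $\delta=0$. Its left side vanishes, so
$$
\hat\eta_0(x)-S\tilde\eta(x)=S[N\{\hat\eta_0(x)-\tilde\eta\}](x)+O(n^{-B})=O(\theta^r).\tag{19}
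$$
This proves the assertion about $v_0$.

Suppose inductively that $\hat\eta_0,\dots,\hat\eta_j$ are tame and that $\|e_i\|_\infty\le n^\kappa\theta$ for $i\le j$. By (16), $\partial_\delta\mathcal E_{\hat\eta_j}\le-D/2$ for $\delta$ in a fixed neighbourhood of zero. Thus $\mathcal E_{\hat\eta_j}(x,\cdot)$ has a root $\delta_j(x)$ with
$$
|\delta_j(x)|\le2|Sv_j(x)|+O(n^{-B}).
$$
By concavity, this root is the unique maximizer in (2). The first bound in Lemma 1 shows that every partial derivative of $\mathcal E_{\hat\eta_j}$ in $(x,\delta)$ is bounded, and these bounds involve no derivatives of $\hat\eta_j$. Implicit differentiation therefore gives $\|\delta_j^{(l)}\|_\infty\le C_l$, with $C_l$ independent of $j$. Hence $\hat\eta_{j+1}$ is tame.

At the root, (16) becomes
$$
\delta_j(x)=-Sv_j(x)+S[N\{e_j+\delta_j(x)\}-N(e_j)](x)+O(n^{-B}).\tag{20}
$$
Also $v_{j+1}=v_j+\delta_j-\{N(e_j+\delta_j)-N(e_j)\}$. Consequently $v_{j+1}=Rv_j+\omega_j$, where
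$$
|\omega_j|\le C(\|e_j\|_\infty+\|\delta_j\|_\infty)^{r-1}|Sv_j|+O(n^{-B}).\tag{21}
$$
The factor multiplying $|Sv_j|$ is at most $Cn^{-3\kappa}$, and the representation in (18) follows by iteration.

Let $\Delta=\max_{i\le j}(i+1)\|Sv_i\|_\infty$. Note that $\sum_{i<k}(k+1)/\{(k-i)(i+1)\}\le C\log n$. The representation and (14) therefore give
$$
\Delta\le\Lambda\theta+\Lambda n^{-3\kappa}\Delta,
$$
so $\Delta\le\Lambda\theta$. Thus $\|e_{j+1}\|_\infty\le\|e_0\|_\infty+\sum_{i\le j}\|\delta_i\|_\infty\le\Lambda\theta\le n^\kappa\theta$. This closes the induction and proves (17). Inserting (17) into (21) completes the proof of (18). $\square$

**Proof of Theorem 1** By (14), (17) and (18),
$$
\hat\eta_b-\eta=\zeta-R^{b+1}\tilde\eta+O(\Lambda\theta^r).
$$
Now use (15) and $\theta^r\le C(h^r+h^\beta+\nu)$. $\square$

**Proof of Theorem 4** Take $w=\tilde f\rho(\hat\eta_0)$. Put $\bar e_j=\bar\eta_j-\tilde\eta$ and $\theta_j=h^\beta+\nu+h(j+1)^{-1/2}$. Then $\theta/(j+1)\le\theta_j\le2\theta$.

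We prove $\|\bar e_j\|_\infty\le n^\kappa\theta_j$ by induction. As long as this bound holds, $\bar\eta_0$ and the increments in (7) have bounded derivatives of every order, so the iterates are tame. By (12),
$$
\bar e_0=-R\tilde\eta+Se_0+O(n^{-B}),\qquad\bar e_{j+1}=R\bar e_j+S\bar\omega_j+O(n^{-B}),
$$
where
$$
\bar\omega_j=\bar e_j-\frac{\rho(\tilde\eta)}{\rho(\hat\eta_0)}\{\bar e_j-N(\bar e_j)\},\qquad|\bar\omega_j|\le C(\theta+|\bar e_j|)|\bar e_j|.
$$
Unlike in (18), the perturbation now carries a factor $S$. If the induction hypothesis holds for $j<k$, then (14) and (15) give
$$
\|\bar e_k\|_\infty\le\Lambda\theta_k+\frac{\Lambda\theta}{k+1}+\Lambda n^{2\kappa}\theta\sum_{j<k}\frac{\theta_j}{k-j}.
$$
The sum is at most $C\theta_k\log n$, and $n^{2\kappa}\theta\to0$. Hence $\|\bar e_k\|_\infty\le\Lambda\theta_k\le n^\kappa\theta_k$. Adding $\zeta$ proves the theorem. $\square$

**Variance** In the remaining proofs $\eta$ is smooth, and we take $\beta=1$ in the definition of $\theta$.

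**Lemma 5** *Suppose that $\eta$ is constant on a subinterval. With probability tending to one, for all $(h,b)\in\mathcal T_n$, the $L_1$ error of $\hat\eta_b$ in the original units is at least $cn^{-\kappa}(nh)^{-1/2}$.*

*Proof* Let $\eta=t_1$ on the subinterval. Let $E$ be the rescaled image of a fixed closed dyadic interval in its interior. On any neighbourhood of $E$ of width $O(L)$, we have $\hat\eta_0=t_1+O(\nu)$, and (19) gives $v_0=-R\zeta+O(\nu^2)=O(\nu)$.

Let $\Delta_k$ be the supremum of $(j+1)|Sv_j|$ over $j\le n^A$ and over the $kL$-neighbourhood of $E$. For fixed $k$, (14) and (18) give $\Delta_k\le\Lambda\nu+\Lambda\theta\Delta_{k+1}$. Iterating this $\lceil1/\kappa\rceil$ times and using (17), we obtain $\Delta_1\le\Lambda\nu$. A further use of (14) and (18) yields
$$
\hat\eta_b-\eta=(I-R^{b+1})\zeta+O(\Lambda\theta\nu)\quad\text{on }E.
$$

Put $\zeta_E=\zeta1_E$. By (14), $(I-R^{b+1})(\zeta-\zeta_E)$ is $O(\Lambda\nu)$ everywhere, and it is $O(n^{-B})$ at points of $E$ farther than $L$ from the ends of $E$. Since $I-R^{b+1}\ge S$ and $\theta\ge h$,
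$$
\langle\zeta_E,\hat\eta_b-\eta\rangle\ge\langle\zeta_E,S\zeta_E\rangle-\Lambda\theta\nu^2/h.\tag{22}
$$
On $E$ we have $w\zeta=\psi(t_1)\tilde f\{\tilde m-\mu(t_1)\}+O(\nu^2)$. Put $Z_i=\{Y_i-\mu(t_1)\}1_E(x_i)$. Applying (12) in each variable gives
$$
\langle\zeta_E,S\zeta_E\rangle=\frac{\psi(t_1)^2T(h)+O(\nu^3)}h,\qquad T(h)=\frac1{n^2}\sum_{i,k}K_h(X_i-X_k)Z_iZ_k.
$$

By the law of large numbers and (iii), the diagonal part of $T(h)$ is at least $2c/(nh)$ for all $h$, with probability tending to one. The off-diagonal part has mean zero and variance $O\{1/(n^2h)\}$. It therefore exceeds $c/(nh)$ in modulus with probability $O(h)$. These probabilities sum to $o(1)$ over dyadic $h\le2n^{-\tau}$. The Fourier representation of $T(h)$ shows that it is nonincreasing in $h$. Hence $T(h)\ge c/(2nh)$ for all $h\le n^{-\tau}$.

The right side of (22) is thus at least $cn^{-2\kappa}\nu^2/h$. The left side is at most $C\nu/h$ times the $L_1$ error in the original units. $\square$

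**Bias** Assume now that $h\ge n^{-1/4}$. Then $\nu\le hn^{-1/10}$, $\theta\le2h$ and $\Lambda(h^2+\nu)=o(h)$.

Move the origin to a point $x_*\in[0,1)$, and extend $f$ and $w$ by zero outside $\Omega$. For fixed $0<a\le1$, put $w_0(y)=1-a1_{\{y<0\}}$. We call $x_*$ an *$a$-point* if, for some $f_*>0$,
$$
f(y)=f_*\{w_0(y)+O(h|y|)\}\quad\text{for almost all }|y|\le3L.
$$
Let $t_*$ and $\dot\eta$ be the value and the slope of $\eta$ at $x_*$, in the original units, and assume $|\dot\eta|\ge c$. All estimates below are uniform over such points.

Divide $w$ by $f_*\rho(t_*)$, which does not change $S$. Then $w=w_0+O(\Lambda h)$ on $|y|\le3L$. Hence $D$ converges, locally uniformly in $\mathbb C$, to
$$
D_0=1-a+a\Phi.
$$
The function $D_0$ has a complex zero. Otherwise Hadamard's factorization theorem would make it the exponential of a polynomial, which is impossible for a nonconstant function tending to one at $+\infty$. Fix a zero $z_a$. By Hurwitz's theorem, $D$ has a zero $z_n\to z_a$.

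Put $\hat\eta_{-1}\equiv t_*$, and define $e_{-1}$, $v_{-1}$ and $\delta_{-1}$ accordingly. Then (20) also holds for $j=-1$. For all $j\ge-1$, we have $|e_j(y)|\le\Lambda h(1+|y|)$ on $\Omega$ and $|\delta_j|+|Sv_j|\le\Lambda h/(j+2)$ on $U=[0,1]$. Define
$$
G_j=\mathcal K(wv_j),\qquad\alpha_j=\frac{G_j(z_n)}{a\dot\eta h}.
$$
By Lemma 2, $|G_j(z_n)|\le\Lambda h/(j+2)$.

Let $\delta=\Psi(s_1,s_2)$ be the solution near the origin of
$$
\delta=-s_1+N(\delta;t_*)+s_1\,\partial_uN(\delta;t_*)+s_2\,\partial_tN(\delta;t_*),\tag{23}
$$
and let $\Psi_\ell$ be the homogeneous part of degree $\ell$ of its Taylor series. We have $\Psi=-s_1+O(s_1^2)$, and $\Psi(\cdot,0)$ is the inverse of (5). Hence, for $\ell\ge2$,
$$
\Psi_\ell(s_1,s_2)=\gamma_\ell(t_*)s_1^\ell+\sum_{2\le l<\ell}\gamma_{\ell,l}\,s_1^ls_2^{\ell-l}\tag{24}
$$
for some constants $\gamma_{\ell,l}$. Direct substitution gives $\Psi_2=-c_2(t_*)s_1^2$. When $r=3$, it gives $\Psi_3=2c_3(t_*)s_1^3$.

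**Lemma 6** *At an $a$-point, for each fixed $\ell\ge2$,*
$$
h^\ell\left|\sum_{j=-1}^{b-1}\Psi_\ell(\alpha_j,-\alpha_{-1})\right|\le\Lambda\int_U|\hat\eta_b-\eta|+\Lambda h^{\ell+1}.
$$

*Proof* Write $c_l$ and $c_l'$ for the values at $t_*$, with $c_1=c_1'=0$. For $1\le l\le\ell$, put $d_{j,l}=\partial_u^lN(e_j;\tilde\eta)/l!-c_l$. Since $\tilde\eta-t_*=-e_{-1}$, Taylor expansion gives
$$
d_{j,l}=(l+1)c_{l+1}v_j-c_l'v_{-1}+O\{\Lambda h^2(1+y^2)\}.\tag{25}
$$
In particular, $Sd_{j,l}=O(\Lambda h)$ on $U$. Expanding (20) in $\delta_j(x)$ gives, on $U$,
$$
\delta_j=-Sv_j+\sum_{l=1}^\ell(c_l+Sd_{j,l})\delta_j^l+O\{\Lambda h^{\ell+1}/(j+2)\}.
$$

The equation $\delta=-s_1+\sum_{l\le\ell}(c_l+d_l)\delta^l$ has a unique analytic solution $\Theta(s_1,d_1,\dots,d_\ell)$ near the origin. This solution vanishes at $s_1=0$. Hence it and its homogeneous parts $\Theta_k$ are divisible by $s_1$, and
$$
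\delta_j=\sum_{k=1}^\ell\Theta_k(Sv_j,Sd_{j,1},\dots,Sd_{j,\ell})+O\{\Lambda h^{\ell+1}/(j+2)\}\quad\text{on }U.
$$
Let $P$ be the Taylor polynomial of $\eta$ at the origin of degree $\ell$. Define
$$
F=D^\ell(t_*-P)+\sum_{j=-1}^{b-1}\sum_{k=1}^\ell D^{\ell-k}\,\Theta_k\{G_j,\mathcal K(wd_{j,1}),\dots,\mathcal K(wd_{j,\ell})\}.
$$
This function is entire, and by (11) it satisfies the growth condition of Lemma 2. On $U$ it equals $D^\ell(\hat\eta_b-\eta)+O(\Lambda h^{\ell+1})$. Therefore
$$
|F(z_n)|\le\Lambda\int_U|\hat\eta_b-\eta|+\Lambda h^{\ell+1}.
$$

Since $D(z_n)=0$, only the terms with $k=\ell$ contribute to $F(z_n)$. By (25),
$$
\mathcal K(wd_{j,l})(z_n)=(l+1)c_{l+1}G_j(z_n)-c_l'G_{-1}(z_n)+O(\Lambda h^2).
$$
The substitution $d_l=(l+1)c_{l+1}s_1+c_l's_2$ turns the equation for $\Theta$ into (23), up to terms of degree greater than $\ell$. It therefore turns $\Theta_\ell$ into $\Psi_\ell$. Because $\Theta_\ell$ is divisible by $s_1$, the remainders $O(\Lambda h^2)$ contribute $O\{\Lambda h^{\ell+1}/(j+2)\}$ to the $j$th term. Thus
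$$
F(z_n)=(a\dot\eta h)^\ell\sum_{j=-1}^{b-1}\Psi_\ell(\alpha_j,-\alpha_{-1})+O(\Lambda h^{\ell+1}).\qquad\square
$$

It remains to show that the contributions of the different steps do not cancel.

**Lemma 7** *At an $a$-point, $\alpha_{-1}=-\phi(z_a)+o(1)$ and*
$$
\sum_{0\le j\le n^A}|\alpha_j|^2\le C_a+o(1),
$$
*where $C_a$ depends only on $a$ and $z_a$. If $a$ is sufficiently small, in terms of the upper and lower bounds for $w$, then $z_a$ can be chosen so that this holds with $C_a=|\phi(z_a)|^2/4$.*

*Proof* We use the identity $\int\phi(z-y)\,y\,w(y)\,dy=zD(z)+D'(z)$. Since $v_{-1}=-\dot\eta hy+O(\nu+h^2y^2)$, it gives $G_{-1}(z_n)=-\dot\eta hD'(z_n)+o(h)$. The first assertion follows from $D_0'=a\phi$.

Put $u=\phi/D$. The same identity and (17) show that, on $\Omega\cap[-2L,2L]$,
$$
v_0=\dot\eta h\,D'/D+O\{\Lambda(h^2+\nu)\}=a\dot\eta h\,u+O\{\Lambda(h^2+\nu)\}.
$$
Let $u_j=R^ju$ and $\Gamma_j=\mathcal K(wu_j)$. By (14), (17) and (18),
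$$
G_j-a\dot\eta h\,\Gamma_j=O\{\Lambda(h^2+\nu)/(j+1)\}\quad\text{on }U.
$$
By Lemma 2, this also holds at $z_n$. Hence $\sum_{0\le j\le n^A}|\alpha_j-\Gamma_j(z_n)|^2=o(1)$.

Fourier inversion, the Cauchy–Schwarz inequality and (13) give $|\Gamma_j(z_n)|^2\le C(z_a)\langle u_j,Su_j\rangle$. By the spectral theorem,
$$
\sum_{j\ge0}\langle u_j,Su_j\rangle\le\|u\|^2=\int\phi^2w_0/D_0+o(1).
$$
Since $w_0/D_0\le2$, this proves the second assertion.

Now let $a\to0$, and define $y\to\infty$ by $a\phi(iy)=y$. We have $\Phi(iy)\sim i\phi(iy)/y$. Also $\phi(iy+t/y)/\phi(iy)\to e^{-it}$ locally uniformly in $t\in\mathbb C$. Integration gives
$$
D_0(iy+t/y)\to1+ie^{-it}.
$$
The limit vanishes at $t=-\pi/2$. By Hurwitz's theorem we can choose $z_a=x_a+iy_a$ with $x_a\to0$ and $y_a\to\infty$. Then $|\phi(z_a)|^2\ge ce^{y_a^2}$. The constants below do not depend on $a\le1/2$.

Let $k_\sigma$ be the uniform density on $[-\sigma,\sigma]$, where $\sigma\le1$. Then $u=S(k_\sigma/w)+(\phi-\phi*k_\sigma)/D$, and hence
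$$
\|u_j\|\le C\{\sigma^{-1/2}(j+1)^{-1}+\sigma^2\}.
$$
Taking $\sigma=(j+1)^{-2/5}$ and using (11), we obtain $|\Gamma_j(z_n)|\le Ce^{y_a^2/2}(j+1)^{-4/5}$.

For $j<J$, with $J$ fixed, both $u_j$ and $u_j'$ are bounded by a constant $C_J$. Write
$$
\Gamma_j(x+iy)=e^{y^2/2}\int_\Omega e^{-iy(x-t)}\phi(x-t)w(t)u_j(t)\,dt.
$$
Replacing $w$ by $w_0$ changes the integral at $z_n$ by $o(1)$ as $n\to\infty$. The function $\phi(x-t)w_0(t)u_j(t)1_\Omega(t)$ has total variation at most $C_J$, so integration by parts bounds the new integral by $C_J/y$. Altogether,
$$
\sum_{j\ge0}|\Gamma_j(z_n)|^2\le e^{y_a^2}\left(C_Jy_a^{-2}+CJ^{-3/5}\right)+o(1).
$$
Choose first $J$ large and then $a$ small. $\square$

**Proof of Theorem 2** We describe the example in the original units. Choose a smooth $\eta$ that is constant on $[0,1/4]$ and linear with nonzero slope on $[1/2,1]$. Take it so close to $t_0$ that $c_r(\eta)$ does not vanish. Then fix $a\le1/2$ small enough for Lemma 7.

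Choose disjoint intervals $\mathcal B_k\subset[1/2,1]$ of length $1/(4k^2)$, $k\ge1$. Let $f$ be proportional to $1-a$ on the sets $\{x\in\mathcal B_k:\lfloor2^kx\rfloor\text{ is even}\}$, and to $1$ elsewhere.

Lemma 5 gives the second term in (9). If $h<n^{-1/4}$, that term dominates $h^r$. So let $h\ge n^{-1/4}$, and choose $k$ with $4Lh\le2^{-k}<8Lh$. Every odd multiple of $2^{-k}$ in $\mathcal B_k$ at distance at least $2^{-k}$ from its ends is an $a$-point. There are at least $c2^k/k^2\ge1/(\Lambda h)$ of these points.

At each of them, $\Psi_r$ is $s_1^r$ times a coefficient bounded away from zero. Lemma 7 gives
$$
\left|\sum_{j=-1}^{b-1}\alpha_j^r\right|\ge|\alpha_{-1}|^r-\Big(\sum_{0\le j<b}|\alpha_j|^2\Big)^{r/2}\ge(1-2^{-r})|\phi(z_a)|^r-o(1).
$$
Since $\Lambda h\to0$, Lemma 6 with $\ell=r$ shows that the integral of $|\hat\eta_b-\eta|$ over $[x_*,x_*+h]$ is at least $h^{r+1}/\Lambda$. These intervals are disjoint, so summation gives the lower bound $h^r/\Lambda$. $\square$

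**Proof of Theorem 3** The point $x_*=0$ is a $1$-point. Fix a zero $z_1$ of $\Phi$. By Lemma 7, $|\alpha_{-1}|\ge c_*$ and $\sum_{j=-1}^{b-1}|\alpha_j|^2\le C_*$, where $c_*$ and $C_*$ are absolute constants.

We claim that there are $r_0$ and $c'>0$, depending only on $c_*$ and $C_*$, with the following property. For every finite complex sequence whose largest modulus is at least $c_*$ and whose squared moduli sum to at most $C_*$, the power sums $p_l=\sum_j\alpha_j^l$ satisfy
$$
\max_{3\le l\le r_0}|p_l|\ge c'.
$$

Suppose not. Then for each $k$ there is such a sequence with $|p_l|\le1/k$ for $3\le l\le k$. Arrange each sequence by decreasing modulus and extend it by zeros. Its $j$th term then has modulus at most $(C_*/j)^{1/2}$. Along a subsequence, the terms converge to a sequence $(\lambda_j)_{j\ge1}$ with $\lambda_1\ne0$. By dominated convergence, $\sum_j\lambda_j^l=0$ for all $l\ge3$. The meromorphic function $\sum_j\lambda_j^3/(1-z\lambda_j)$ therefore vanishes identically. But it has a pole at $1/\lambda_1$. This contradiction proves the claim.

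By (24), the sums $\sum_j\Psi_\ell(\alpha_j,-\alpha_{-1})$, $2\le\ell\le r_0$, are obtained from $p_2,\dots,p_{r_0}$ by a triangular matrix. Its entries are bounded, and its diagonal entries are the nonzero numbers $\gamma_\ell\{\eta(0)\}$. Hence at least one of these sums has modulus at least some constant $c''>0$. For that $\ell$, Lemma 6 gives
$$
\int_U|\hat\eta_b-\eta|\ge h^\ell/\Lambda\ge h^{r_0}/\Lambda,
$$
which is (10). For the last assertion, use (10) when $h\ge n^{-1/(2r_0+1)}$ and Lemma 5 otherwise. $\square$
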